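# Length of the Approximating Curve and of the Modified CQ Algorithm for the Polyhedral Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Tikhonov's regularization travels to reach the minimum-norm solution of a consistent split feasibility problem in which $C\subset\mathbb R^d$ is a polyhedron and $Q$ is a point. Lengths are measured in units of the norm of that solution. The approximating curve has length at most $\sqrt d$ if $C=\mathbb R^d$, but its worst-case length is $2^{\Theta(d)}$ if $C$ is the nonnegative orthant. If $d\ge3$ and $C$ is given by $m$ inequalities, the worst case lies between $m^{\lfloor (d+1)/4\rfloor/2}$ and $m^{\lfloor d/2\rfloor/2}$, up to factors depending on $d$. The modified CQ algorithm, started at the origin with the usual parameters $1/(n+1)$, obeys the same lower bounds. With the parameters $1/((n+2)\log(n+2))$ and a step size at most $1/(2\|A\|^2)$, however, its length is $O(m)$ in every fixed dimension.

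## 1. Introduction

Let $A:\mathbb R^d\to\mathbb R^l$ be a nonzero linear operator, and let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^l$ be polyhedra. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q. \tag{1.1}$$
We always assume that a solution exists. We write $\tilde x$ for the minimum-norm solution and put $R=\|\tilde x\|$.

Byrne's CQ algorithm [2] iterates $P_CU$, where $U=I-\gamma A^*(I-P_Q)A$ and $0<\gamma<2/\|A\|^2$. Its limit solves (1.1) but need not be $\tilde x$. Wang and Xu [3] gave two routes to $\tilde x$. The first is the approximating curve
$$x_\alpha=\operatorname*{argmin}_{x\in C}\big\{\|(I-P_Q)Ax\|^2+\alpha\|x\|^2\big\},\qquad \alpha>0, \tag{1.2}$$
which tends to $\tilde x$ as $\alpha\to0$. The second is the modified CQ algorithm, which we start at the origin:
$$u_0=0,\qquad u_{n+1}=P_C[(1-\alpha_n)Uu_n]. \tag{1.3}$$
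It converges to $\tilde x$ if, for instance, $(\alpha_n)$ decreases to $0$ and $\sum\alpha_n=\infty$. The model choice in [3] is $\alpha_n=1/(n+1)$.

Along the curve, both the norm and the residual are monotone [3, Proposition 3.2]. This suggests that the routes are fairly direct, and we ask whether they are. How large can
$$\ell=\int_0^\infty\|x_\alpha'\|\,d\alpha,\qquad \ell^*=\sum_{n=0}^\infty\|u_{n+1}-u_n\|$$
be, compared with $R$?

For general convex functions a Tikhonov path can have infinite length, as shown by Torralba [4] and, in the smooth case, by Bolte and Pauwels [5]. For definable data, and so for polyhedra, the length is finite [5, Section 5.4], but that argument gives no estimate. Gärtner, Jaggi, and Maria [6] and Mairal and Yu [7] found regularization paths with exponentially many pieces. Allamigeon et al. [8] found central paths of exponential total curvature. Neither property forces a path to be long, since the pieces may be tiny.

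Without regularization, lengths are better understood. For $\gamma\le1/\|A\|^2$ the CQ iterates are self-contracted [9], so their length is bounded in terms of $d$ and $R$ alone [10, 11]. For gradient flow on convex quadratics, Gupta, Balakrishnan, and Ramdas [12] showed that the worst case has order $\sqrt d\,R$. We know of no corresponding results for (1.2) or (1.3) with polyhedral data.

Our aim is to supply them. Let $Q$ be a point and let $C$ be given by $m$ inequalities. We prove the following.

* The worst value of $\ell/R$ is $2^{\Theta(d)}$ for $C=\mathbb R^d_+$, that is, for nonnegative ridge regression. In fixed dimension $d\ge3$ it grows like a power of $m$, with exponent between roughly $d/8$ and $d/4$ (Theorem 3.6).
* The same lower bounds hold for $\ell^*/R$ when $\alpha_n=1/(n+1)$ (Theorem 4.1).
* If $\alpha_n=1/((n+2)\log(n+2))$ and $\gamma\le1/(2\|A\|^2)$, then $\ell^*\le c_d\,mR$ with $c_d$ depending only on $d$ (Theorem 4.4).

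Thus one logarithm in the parameters removes the dimension from the exponent of $m$. In the last case the algorithm reaches $\tilde x$ without following the detours of the curve.

Section 2 collects known facts. Section 3 treats the approximating curve, and Section 4 treats the algorithm.

## 2. Preliminaries

The symbol $c_d$ denotes a positive constant that depends only on $d$ and may change from line to line. For an interval $J$, we put $\ell(J)=\int_J\|x_\alpha'\|\,d\alpha$. We write $\nu(C)$ for the number of nonempty faces of $C$, including $C$ itself.

**Lemma 2.1** (see [3, Sections 3 and 4]).

(a) *The point $x_\alpha\in C$ is characterized by $\langle A^*(I-P_Q)Ax_\alpha+\alpha x_\alpha,\,c-x_\alpha\rangle\ge0$ for all $c\in C$.*

(b) *The map $\alpha\mapsto x_\alpha$ is locally Lipschitz, and $\|x_\alpha\|$ is nonincreasing.*

(c) $\|(I-P_Q)Ax_\alpha\|^2+\alpha\|x_\alpha\|^2\le\alpha R^2$.

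(d) *The operator $U$ is nonexpansive and fixes $\tilde x$. For any $(\alpha_n)\subset[0,1]$, the iterates (1.3) satisfy $\|u_n-\tilde x\|\le R$.*

Every face has an affine hull defined by at most $d$ of the inequalities. This gives the first estimate below. The second is McMullen's upper bound theorem, applied to the intersection of $C$ with a large simplex.

**Lemma 2.2** (see [13]). *If $C\subset\mathbb R^d$ is given by $m\ge d$ inequalities, then $\nu(C)\le(em/d)^d$ and $\nu(C)\le c_d\,m^{\lfloor d/2\rfloor}$.*

## 3. Length of the Approximating Curve

For faces $F$ of $C$ and $F'$ of $Q$, let $E_{F,F'}$ be the set of $\alpha$ such that $x_\alpha$ and $P_QAx_\alpha$ lie in the relative interiors of $F$ and $F'$, respectively. These Borel sets partition $(0,\infty)$.

For $\alpha\in E_{F,F'}$, the pair $(x_\alpha,P_QAx_\alpha)$ minimizes $\|Ax-q\|^2+\alpha\|x\|^2$ locally, and hence globally, on $\operatorname{aff}F\times\operatorname{aff}F'$. Let $V$ be the direction space of $F$ and $\bar x$ the point of least norm in $\operatorname{aff}F$. Let $\Pi$ be the projector onto the orthogonal complement of the direction space of $F'$. Take orthonormal eigenvectors $e_i\in V$ belonging to the positive eigenvalues $\sigma_i$ of the compression of $A^*\Pi A$ to $V$. Solving the normal equations gives, after a choice of signs,
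$$x_\alpha=\bar x+\sum_i t_i(\alpha)e_i,\qquad t_i(\alpha)=\frac{\zeta_i}{\sigma_i+\alpha},\qquad \alpha\in E_{F,F'}, \tag{3.1}$$
with constants $\zeta_i\ge0$ and $\bar x\perp V$. Locally Lipschitz maps that agree on a set have the same derivative almost everywhere on it. Hence, almost everywhere on $E_{F,F'}$,
$$x_\alpha'=-\sum_i\frac{t_i}{\sigma_i+\alpha}e_i,\qquad -\frac{d}{d\alpha}\|x_\alpha\|^2=\sum_i2t_i|t_i'|. \tag{3.2}$$

**Proposition 3.1.** *For $0<a<a'$,*
$$\ell([a,a'])^2\le d\,\nu(C)\nu(Q)\big(\|x_a\|^2-\|x_{a'}\|^2\big).$$
*In particular, $\ell\le\sqrt{d\,\nu(C)\nu(Q)}\,R$.*

*Proof.* Let $E=E_{F,F'}\cap[a,a']$. Since $t_i$ is monotone, $\mu=\int_E|t_i'|$ is the measure of the set $t_i(E)\subset[0,\infty)$. Therefore
$$\int_E2t_i|t_i'|=\int_{t_i(E)}2t\,dt\ge\mu^2 .$$
There are at most $d\,\nu(C)\nu(Q)$ triples $(F,F',i)$. By (3.2), the corresponding numbers $\mu$ have sum at least $\ell([a,a'])$, and their squares have sum at most $\|x_a\|^2-\|x_{a'}\|^2$. Apply the Cauchy–Schwarz inequality. ∎

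**From now on $Q=\{b\}$**, so that $\Pi=I$ and $\nu(Q)=1$. Let $\mathcal S$ be the finite set of all the numbers $\sigma_i$, taken over all faces of $C$. The curve is nearly at rest away from $\mathcal S$.

**Proposition 3.2.** *If $0\le a<a'\le\infty$ and $\mathcal S\cap(a,a')=\emptyset$, then for almost every $\alpha>0$,*
$$\|x_\alpha'\|\le R\big(1/a'+\sqrt a\,\alpha^{-3/2}\big).$$

*Proof.* The terms of (3.2) with $\sigma_i\ge a'$ contribute at most $R/a'$. The others contribute at most $\|v\|/\alpha$, where $v=\sum_{\sigma_i\le a}t_ie_i$. Stationarity along $V$ and Lemma 2.1(c) give
$$\alpha\|v\|^2=\alpha\langle x_\alpha,v\rangle=-\langle Ax_\alpha-b,Av\rangle\le\sqrt\alpha\,R\cdot\sqrt a\,\|v\|.$$
Hence $\|v\|\le R\sqrt{a/\alpha}$. ∎

We turn to lower bounds. As in [4, 5], the curve will follow a planar zigzag. The difficulty is to produce very many turns with few inequalities, when the turns must be of equal size and occur at widely separated values of $\alpha$. The next lemma does this. Its recursion is in the spirit of the lifted polygons of Ben-Tal and Nemirovski [14] and of the widely separated coefficients in [8].

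**Lemma 3.3.** *Let $k\ge1$, let $r\ge2$ be even, and let $0<\eta<1$. Put $N=r^k$. There are positive numbers $\lambda_j,y_j$ $(0\le j<N)$ with $\lambda_jy_j=\eta$, and a cone $K\subset\mathbb R^4$, such that for all $j$,*

(i) $\varphi_j(h,s,w,y):=s-(4j+1)h+(-1)^jw+\lambda_jy\ge0$ *on $K$;*

(ii) $q_j:=(1,\,4j,\,(-1)^j,\,y_j)\in K$.

*Moreover, $K$ is the projection onto the first four coordinates of a cone in $\mathbb R^{4k}$ defined by $(4k-3)r$ homogeneous linear inequalities.*

*Proof.* For $k=1$, let $K=\{\varphi_j\ge0,\ 0\le j<N\}$. Since
$$\varphi_j(q_i)=4(i-j)-1+(-1)^{i+j}+\lambda_jy_i,$$
property (ii) holds provided that
$$\lambda_jy_i\ge4N\quad\text{whenever } i<j. \tag{3.3}$$
Take $y_j=(\eta/4N)^j$ and $\lambda_j=\eta/y_j$.

Now suppose that $K$ has been constructed for $N$. We construct a cone $K^+$ for $rN$. Let $\Sigma$ be the cone defined by the four inequalities
$$h+\epsilon y\ge0,\qquad y+\epsilon h\ge0,\qquad s-(4N-2)h\pm w+\epsilon y\ge0 .$$
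Write
$$\varphi_j=\big[s-(4N-2)h+(-1)^jw+\epsilon y\big]+\big[(4(N-j)-3)h+(\lambda_j-\epsilon)y\big].$$
For small $\epsilon>0$, the second bracket is a positive combination of $h+\epsilon y$ and $y+\epsilon h$. Fix such an $\epsilon$. Then every $\varphi_j$ is nonnegative on $\Sigma$. The interior of $\Sigma$ contains the points $(0,0,0,y)$ with $y>0$ and the points $(1,s,\pm1,0)$ with $s\ge4N$.

For $\kappa>0$, define
$$M(h,s,w,y)=\big(\kappa h,\ \kappa(s-4Nh),\ \kappa w,\ y/\kappa\big).$$
For each integer $t\ge1$, as $\kappa\to0$,
$$\kappa^t(M^tq_j-q_j)\to(0,0,0,y_j),\qquad \kappa^t(M^{-t}q_j-q_j)\to(1,\,4j+4Nt,\,(-1)^j,\,0).$$
Both limits are interior to $\Sigma$. We may therefore fix $\kappa$ so that
$$M^tq_j-q_j\in\Sigma\qquad(|t|<r,\ 0\le j<N). \tag{3.4}$$

Define
$$K^+=\{z:\ \text{there is } z'\in K \text{ with } M^iz-z'\in\Sigma \text{ for } 0\le i<r\}.$$
This adds four variables and $4r$ inequalities. For $0\le i<r$ and $0\le j<N$, put
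$$\varphi^+_{iN+j}=\kappa^{-i}\,\varphi_j\circ M^i,\qquad q^+_{iN+j}=\kappa^iM^{-i}q_j .$$
Since $N$ is even, these have the required form, with $\lambda^+_{iN+j}=\kappa^{-2i}\lambda_j$ and $y^+_{iN+j}=\kappa^{2i}y_j$.

If $z\in K^+$, then $\varphi_j(M^iz)=\varphi_j(z')+\varphi_j(M^iz-z')\ge0$, which proves (i). For $z=q^+_{iN+j}$, take $z'=\kappa^iq_j\in K$. By (3.4),
$$M^{i'}z-z'=\kappa^i(M^{i'-i}q_j-q_j)\in\Sigma\qquad(0\le i'<r),$$
which proves (ii). ∎

**Proposition 3.4.** *Let $k,r,N$ be as above and let $0<\delta<1/2$. Consider the two classes of problems*

(A) *$C\subset\mathbb R^{4k-1}$ is given by at most $4kr$ inequalities;*

(B) *$C$ is the nonnegative orthant of dimension $4k(r+2)$.*

*Each class contains a problem with $\|A\|=1$ and $0<R<8N$ that has the following property. There are points $p_0,\dots,p_{N-1}$ with $\|p_{j+1}-p_j\|\ge\sqrt{8N}$, and intervals $J_j=[a_j,a_j']\subset(0,\delta)$ with $a_{j+1}'<a_j\le\delta a_j'$, such that*
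$$\|x_\alpha-p_j\|<\delta\qquad(\alpha\in J_j).$$

*Proof.* (A) Take the cone in $\mathbb R^{4k}$ from Lemma 3.3, with coordinates $(h,s,w,y,\xi)$, and impose $h=1$ and $|w|\le1$. For $\tau>0$, let $C$ be the image of this polyhedron under
$$(s,w,y,\xi)\mapsto x=\big(s+4N,\ 2\sqrt N\,w,\ \tau y,\ \tau\xi\big).$$
It is given by $(4k-3)r+2\le4kr$ inequalities. Let $Ax=\tau y$ be the third coordinate of $x$, and set
$$b=\tau y_{N-1},\qquad p_j=\big(4N+4j,\ (-1)^j2\sqrt N,\ 0,\dots,0\big).$$
The inequality $\varphi_{j+1}(q_j)\ge0$ reads $\lambda_{j+1}y_j\ge6$. Thus $y_{j+1}\le\eta y_j/6$.

Fix a lift of each $q_j$, and let $x^j\in C$ be its image. For small $\tau$,
$$\|x^j\|^2\le\|p_j\|^2+\eta<64N^2.$$
The point $x^{N-1}$ solves (1.1), and $b\ne0$. Hence $0<R<8N$.

For $x\in C$ we have $(-1)^jw-1\le0$, so (i) gives
$$\begin{aligned}\langle p_j,x-p_j\rangle&=(4N+4j)(s-4j)+4N\big((-1)^jw-1\big)\\&\ge(4N+4j)\big(s-4j+(-1)^jw-1\big)\ge-8N\lambda_j|y|.\end{aligned}$$
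Consequently $\|x-p_j\|^2\le\|x\|^2-\|p_j\|^2+16N\lambda_j|y|$.

Now take $x=x_\alpha$. Comparison with $x^j$ in (1.2) gives
$$\tau^2(y-y_{N-1})^2+\alpha\|x_\alpha\|^2\le\tau^2y_j^2+\alpha\|x^j\|^2.$$
This bounds both $\|x_\alpha\|$ and $|y|$, and we obtain
$$\|x_\alpha-p_j\|^2\le\eta+\frac{\tau^2y_j^2}{\alpha}+16N\lambda_j\Big(2y_j+\frac{8N\sqrt\alpha}{\tau}\Big). \tag{3.5}$$
Let $J_j=[\tau^2y_j^2\eta^{-1/2},\ \tau^2y_j^2\eta^{-1}]$. On $J_j$, the right side of (3.5) is at most $\eta+\sqrt\eta+16N(2\eta+8N\sqrt\eta)$. Choosing first $\eta$ and then $\tau$ small gives all the assertions.

(B) Write the polyhedron just constructed as $\{x:Bx\le c\}$. For $\Lambda>0$, consider nonnegative vectors $(x^+,x^-,z)$ and the system
$$A(x^+-x^-)=b,\qquad \Lambda\big(B(x^+-x^-)+\Lambda z\big)=\Lambda c. \tag{3.6}$$
After adding unused variables, this is a problem of class (B). Each $x\in C$ gives a point $(x_+,x_-,(c-Bx)/\Lambda)$ that satisfies the second equation, where $x_\pm$ are the positive and negative parts of $x$. Its norm tends to $\|x\|$ as $\Lambda\to\infty$. Thus, for large $\Lambda$, (3.6) has a solution of norm less than $8N$.

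Let $\Lambda_i\to\infty$ and $\alpha^{(i)}\to\alpha>0$, and consider the corresponding Tikhonov minimizers for (3.6). Comparison with the point coming from $x_\alpha$ shows that they are bounded and satisfy $B(x^+-x^-)\le c+O(1/\Lambda_i)$. It also shows that every cluster point satisfies
$$\|A(x^+-x^-)-b\|^2+\alpha\big(\|x^+\|^2+\|x^-\|^2+\|z\|^2\big)\le\|Ax_\alpha-b\|^2+\alpha\|x_\alpha\|^2 .$$
Here $x^+-x^-\in C$ and $\|x^+\|^2+\|x^-\|^2\ge\|x^+-x^-\|^2$. By uniqueness in (1.2), the cluster point is $((x_\alpha)_+,(x_\alpha)_-,0)$.

The convergence is therefore uniform on $\bigcup_jJ_j$. Since $x\mapsto(x_+,x_-)$ is nonexpansive, for large $\Lambda$ the conclusion holds with the points $((p_j)_+,(p_j)_-,0)$. Consecutive ones are at distance $\sqrt{16+8N}$. Finally, divide (3.6) by the norm of its matrix, which is at least $1$. This multiplies all the $J_j$ by a common factor that is at most $1$. ∎

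A path that passes, in order, within $1/2$ of $p_0,\dots,p_{N-1}$ has length at least
$$(N-1)\big(\sqrt{8N}-1\big)\ge N^{3/2}\ge\tfrac18\,r^{k/2}R. \tag{3.7}$$

**Definition 3.5.** Let $L(d,m)$ be the supremum of $\ell/R$ over all problems with $R>0$ in which $Q$ is a point and $C\subset\mathbb R^d$ is given by at most $m$ inequalities. Let $L_+(d)$ be the same supremum for $C=\mathbb R^d_+$.

**Theorem 3.6.** (a) *For $d\ge24$,*
$$\tfrac18\,2^{\lfloor d/24\rfloor}\le L_+(d)\le\sqrt d\;2^{d/2}.$$

(b) *Let $d\ge3$, $k=\lfloor(d+1)/4\rfloor$, and $m\ge8k$. Then*
$$\frac18\Big(\frac m{8k}\Big)^{k/2}\le L(d,m)\le\min\Big\{\sqrt d\,\Big(\frac{em}d\Big)^{d/2},\ c_d\,m^{\lfloor d/2\rfloor/2}\Big\}.$$
*In particular, $L(3,m)$ has exact order $\sqrt m$.*

*Proof.* The upper bounds follow from Proposition 3.1, Lemma 2.2, and $\nu(\mathbb R^d_+)=2^d$. For the lower bounds, use Proposition 3.4 and (3.7), adding unused variables if necessary. In (a), take class (B) with $r=4$ and $k=\lfloor d/24\rfloor$. In (b), take class (A) with $r=2\lfloor m/(8k)\rfloor\ge m/(8k)$. ∎

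**Remark 3.7.** Exponentially long curves require extremely ill-conditioned data. Suppose that $\mathcal S\neq\emptyset$, and let $\chi=\max\mathcal S/\min\mathcal S$. By Proposition 3.2, the curve has length at most $R$ below $\min\mathcal S$ and at most $2R$ above $\max\mathcal S$. In between, (3.2) gives $\|x_\alpha'\|^2\le-\frac1{2\alpha}\frac d{d\alpha}\|x_\alpha\|^2$. The Cauchy–Schwarz inequality then yields
$$\ell\le\Big(3+\sqrt{\tfrac12\log\chi}\Big)R .$$
This parallels a bound for quadratic gradient flows in [12].

## 4. Length of the Modified CQ Algorithm

We first show that the usual parameters force the algorithm to follow the zigzag.

**Theorem 4.1.** *Let $0<\gamma<2$. Let $(\alpha_n)\subset(0,1]$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

(a) *Suppose that $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$, as is the case for $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$. Then each of the classes (A) and (B) contains a problem with $\|A\|=1$ and $\ell^*\ge\frac18r^{k/2}R>0$. Hence both lower bounds of Theorem 3.6 hold for $\ell^*$ as well.*

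(b) *Without this assumption, for every even $N\ge2$ there is a problem with $\|A\|=1$ and $\ell^*\ge\frac18\sqrt N\,R>0$ in which $C\subset\mathbb R^3$ is given by $N+2$ inequalities.*

*Proof.* Put $\beta_n=\alpha_n/(\gamma(1-\alpha_n))$. If $\alpha_n<1$, then $P_C[(1-\alpha_n)U]$ is a $(1-\alpha_n)$-contraction, and by Lemma 2.1(a) its fixed point is $x_{\beta_n}$. Hence
$$\|u_{n+1}-x_{\beta_n}\|\le(1-\alpha_n)\|u_n-x_{\beta_n}\|.$$
Let $J$ be a compact interval in $(0,\infty)$, and let $n_0\le n<n_1$ be the indices with $\beta_n\in J$. Put $S_J=\sum_{n_0\le n<n_1}\alpha_n$. If $S_J>0$, iterating the last inequality gives
$$\|u_{n_1}-x_{\beta_{n_1-1}}\|\le3R\,e^{-S_J}+\ell(J). \tag{4.1}$$

If $\|x_\alpha-p_j\|<\delta$ on $J_j$, then Proposition 3.1 gives $\ell(J_j)^2\le4d\,\nu(C)R\delta$. In our examples, $d$, $\nu(C)$ and $R$ are bounded in terms of $k$ and $r$. By (4.1) and (3.7), it therefore suffices to make $\delta$ arbitrarily small and all the $S_{J_j}$ arbitrarily large.

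(a) Let $c$ be the supremum in the hypothesis. Whenever $\alpha_n\le1/2$,
$$\log\frac{\beta_n}{\beta_{n+1}}\le\beta_n\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big)\le c\gamma\beta_n\le2c\,\alpha_n .$$
Take $J=J_j$ from Proposition 3.4 with $\delta$ small, and sum over $n_0-1\le n<n_1$. This gives $\log(1/\delta)\le2c(1+S_{J_j})$. Hence $S_{J_j}\to\infty$ as $\delta\to0$.

(b) Let $0<\eta<1$. Choose intervals $J_j=[a_j,a_j']$ successively, with
$$a_0'=1,\qquad S_{J_j}\ge1/\eta,\qquad a_{j+1}'=(\eta^2/4N)^2a_j.$$
This is possible because $\sum\alpha_n=\infty$. Put $\lambda_j=\eta/\sqrt{a_j'}$ and $y_j=\eta\sqrt{a_j}$. Then (3.3) holds, so the cone $\{\varphi_j\ge0,\ 0\le j<N\}$ has properties (i) and (ii) of Lemma 3.3.

Build the problem as in Proposition 3.4(A), with $k=1$ and $\tau=1$. The $y_j$ decrease and $\|x^j\|^2\le\|p_j\|^2+\eta$, so (3.5) remains valid. On $J_j$ its right side is at most $\eta+\eta^2+16N(2\eta^2+8N\eta)$. Taking $\eta$ small completes the proof. ∎

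For the upper bound we assume $\gamma\le1/(2\|A\|^2)$. Multiplying $A$ and $b$ by $\sqrt\gamma$, we may suppose that $\gamma=1$ and $\|A\|^2\le1/2$. Put
$$f(x)=\tfrac12\|Ax-b\|^2,\qquad G=I-A^*A,\qquad \langle x,z\rangle_G=\langle Gx,z\rangle,$$
so that $\frac12I\le G\le I$. Let $\Phi$ equal $f$ on $C$ and $+\infty$ elsewhere.

For $\alpha_n<1$, set $\varepsilon_n=\alpha_n/(1-\alpha_n)$. By (1.3), the vector $u_n-\nabla f(u_n)-(1+\varepsilon_n)u_{n+1}$ is normal to $C$ at $u_{n+1}$. Since $\nabla f(u_n)=\nabla f(u_{n+1})-A^*A(u_{n+1}-u_n)$, this says that
$$G(u_{n+1}-u_n)+g_{n+1}+\varepsilon_nu_{n+1}=0\quad\text{for some } g_{n+1}\in\partial\Phi(u_{n+1}). \tag{4.2}$$
The same computation with $\alpha_n=0$ shows that $T=P_CU$ is the proximal map of $\Phi$ for $\langle\cdot,\cdot\rangle_G$.

We need two lemmas. The first adapts the mean-width argument of [10, 11] to the perturbed iteration.

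**Lemma 4.2.** *Under these assumptions, for all $n_0<n_1$,*
$$\sum_{n_0\le n<n_1}\|u_{n+1}-u_n\|\le c_dR\Big(1+\sum_{n_0\le n<n_1}\alpha_n\Big).$$

*Proof.* Define
$$W(x)=\int\sup_{i\ge0}\,\langle\theta,T^ix\rangle_G\,d\theta,$$
where $d\theta$ is the uniform probability measure on the unit sphere of $\|\cdot\|_G$. The map $T$ has a fixed point and is nonexpansive for $\|\cdot\|_G$. Hence $W$ is finite and $1$-Lipschitz for that norm. We claim that
$$\|x-Tx\|_G\le c_d\big(W(x)-W(Tx)\big). \tag{4.3}$$

Let $z_i=T^ix$, and suppose that $z_1\ne z_0$. The values $\Phi(z_i)$ are nonincreasing, so for $j>i$,
$$\langle z_i-z_{i+1},z_j-z_{i+1}\rangle_G\le\Phi(z_j)-\Phi(z_{i+1})\le0 .$$
It follows that $\|z_j-z_0\|_G\ge\|z_1-z_0\|_G$ and $\|z_j-z_i\|_G\le\|z_j-z_0\|_G$ for $1\le i\le j$. The second inequality implies $\langle z_i-z_0,z_j-z_0\rangle_G\ge0$.

Thus the unit vectors $e_j=(z_j-z_0)/\|z_j-z_0\|_G$ have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their convex hull has norm at least $(d+1)^{-1/2}$. Normalizing the point of least norm in the closed hull, we get a unit vector $e$ with $\langle e,e_j\rangle_G\ge(d+1)^{-1/2}$ for all $j\geq1$.

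For every unit vector $\theta$ within $\frac12(d+1)^{-1/2}$ of $-e$, we then have
$$\sup_{j\ge1}\langle\theta,z_j\rangle_G\le\langle\theta,z_0\rangle_G-\tfrac12(d+1)^{-1/2}\|z_1-z_0\|_G .$$
For all other $\theta$, dropping $z_0$ does not increase the supremum. Integration gives (4.3).

By Lemma 2.1(d), $\|u_{n+1}-Tu_n\|\le\alpha_n\|Uu_n\|\le2\alpha_nR$. Hence (4.3) yields
$$\|u_{n+1}-u_n\|\le c_d\big(W(u_n)-W(u_{n+1})+2\alpha_nR\big)+2\alpha_nR .$$
Sum over $n$ and use $|W(u_{n_0})-W(u_{n_1})|\le2R$. ∎

The set $\mathcal S$ can be very large, and Section 3 exploits this. The second lemma shows that $\mathcal S$ is small on a doubly logarithmic scale, because its elements depend on only $O(md)$ real numbers. It is a quantitative relative of Abhyankar's inequality in valuation theory, and its proof uses the pigeonhole argument of Siegel's lemma.

**Lemma 4.3.** *If $C$ is given by $m\ge1$ inequalities, then $\mathcal S$ meets at most $c_d\,m$ of the intervals*
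$$I_j=\big[2^{-2^{j+1}},\,2^{-2^j}\big],\qquad j\ge0 .$$

*Proof.* Write $C=\{x:Bx\le c\}$. Let $\xi\in\mathbb R^D$, with $D=d^2+md$, list the entries of $A^*A$ and $B$. The direction space $V$ of a face is the kernel of a submatrix $B_0$ formed by linearly independent rows of $B$. Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be all the eigenvalues of the compression of $A^*A$ to $V$. In a basis adapted to $V\oplus V^\perp$, one sees that
$$\det\begin{pmatrix}A^*A+\lambda I&B_0^*\\B_0&0\end{pmatrix}=\pm\det(B_0B_0^*)\prod_i(\lambda+\sigma_i).$$

The coefficient of each power of $\lambda$ is the value at $\xi$ of an integer polynomial of degree at most $2d$. The absolute values of the coefficients of that polynomial have sum at most $H=2^d(2d)!$. Also, the $i$th elementary symmetric function of the eigenvalues lies between $\sigma_1\cdots\sigma_i$ and $2^d\sigma_1\cdots\sigma_i$. Hence each $\sigma\in\mathcal S$ is within a factor $2^d$ of a positive ratio $\rho=\phi(\xi)/\psi(\xi)$ of two such polynomials.

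Fix an integer $t=t(d)$ with $2^t>e(1+2dt)\,t\log_2(6H)$, and put $N=tD$. We claim that there are no $N$ such ratios $\rho_i=\phi_i(\xi)/\psi_i(\xi)$ satisfying
$$\rho_1\le\tfrac12,\qquad \rho_{i+1}\le\rho_i^2\quad(1\le i<N). \tag{4.4}$$

Suppose that there are. For $S\subset\{1,\dots,N\}$, let
$$\Psi_S=\prod_{i\in S}\phi_i\prod_{i\notin S}\psi_i .$$
There are $2^{2^N}$ families of subsets $S$. The sum of the $\Psi_S$ over any family has degree at most $2dN$ and integer coefficients bounded by $(2H)^N$. The number of monomials of degree at most $2dN$ is
$$\binom{2dN+D}{D}\le\big(e(1+2dt)\big)^D .$$
So the binary logarithm of the number of possible sums is at most
$$\big(e(1+2dt)\big)^D\,tD\log_2(6H)\le\big(e(1+2dt)\,t\log_2(6H)\big)^D<2^N .$$
Two different families therefore have the same sum. Evaluating at $\xi$ and dividing by $\prod_i\psi_i(\xi)$, we get
$$\sum_S\epsilon_S\prod_{i\in S}\rho_i=0,\qquad \epsilon_S\in\{0,\pm1\}\text{ not all zero}.$$

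List the sets $S$ in increasing order of $\sum_{i\in S}2^i$. The ratio of each product to the preceding one has the form $\rho_i/(\rho_1\cdots\rho_{i-1})$, which is at most $\rho_1\le1/2$ by (4.4). The first nonzero term is thus larger in absolute value than the sum of all the others. This contradiction proves the claim.

Finally, if $\sigma\in I_j$ and $2^{j-1}\ge d$, then the corresponding ratio lies in $[2^{-2^{j+2}},2^{-2^{j-1}}]$. Such indices $j$, spaced at least $4$ apart, give ratios satisfying (4.4). So each residue class modulo $4$ contains fewer than $tD$ of them, and the lemma follows. ∎

**Theorem 4.4.** *Let $Q=\{b\}$, let $C\subset\mathbb R^d$ be given by $m\ge1$ inequalities, and suppose that (1.1) has a solution. If $0<\gamma\le1/(2\|A\|^2)$ and*
$$\alpha_n=\frac1{(n+2)\log(n+2)},$$
*then the iterates (1.3) satisfy $\ell^*\le c_d\,m\,\|\tilde x\|$.*

*Proof.* We keep the normalization $\gamma=1$, and put
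$$\omega_n=1/\varepsilon_n=(n+2)\log(n+2)-1,\qquad v_n=\omega_n(u_{n+1}-u_n),\qquad f_n=f(u_n).$$
Divide the indices $n\ge2$ into the windows
$$\mathcal N_j=\{n:\ 2^{2^j}\le n<2^{2^{j+1}}\},\qquad j\ge0.$$
The sums of $\alpha_n$ and of $\varepsilon_n$ over $\mathcal N_j$ both tend to $\log2$. By Lemma 4.2, each window contributes at most $c_dR$ to $\ell^*$, and so do the first two steps.

Call $\mathcal N_j$ *quiet* if $j\ge j_0$ and $\mathcal S$ misses $I_{j-1}\cup I_j\cup I_{j+1}\cup I_{j+2}$. Here $j_0$ is a sufficiently large absolute constant. By Lemma 4.3, at most $c_dm$ windows are not quiet. It therefore suffices to show that each maximal run of consecutive quiet windows, finite or infinite, contributes at most $c_dR$.

We first prove that, for $n$ in a quiet window,
$$f_{n+1}\le15\,n^{-5/4}\big(\|v_n\|^2+R^2\big). \tag{4.5}$$
For such $n$, the set $\mathcal S$ misses $[n^{-4},n^{-1/2}]$. Write $u=u_{n+1}$ and $g=g_{n+1}$, and let $z_\beta$ minimize $\|Az-b\|^2+\beta\|z-u\|^2$ over $C$. Then $z_\beta-u$ is the approximating curve of a translated problem. That problem has the same set $\mathcal S$, and by Lemma 2.1(d) it has a solution of norm at most $R$.

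Take $\beta=n^{-2}$ and $\beta'=n^{-3/4}$. Lemma 2.1(c) gives $f(z_\beta)\le n^{-2}R^2$. Proposition 3.2 gives
$$\|z_\beta-z_{\beta'}\|\le R\big(n^{-1/4}+2n^{-1}\big)\le3n^{-1/4}R .$$
Since $\beta'(u-z_{\beta'})\in\partial\Phi(z_{\beta'})$ and $g\in\partial\Phi(u)$, monotonicity gives $\|u-z_{\beta'}\|\le\|g\|/\beta'$. Therefore
$$f(u)\le f(z_\beta)+\|g\|\,\|u-z_\beta\|\le n^{-2}R^2+n^{3/4}\|g\|^2+3n^{-1/4}R\|g\| .$$
By (4.2), $\|g\|\le\varepsilon_n(\|v_n\|+2R)\le(\|v_n\|+2R)/n$. This proves (4.5).

Next we derive an energy inequality. Equation (4.2) reads $Gv_n+\omega_ng_{n+1}+u_{n+1}=0$. Subtract the same equation at $n-1$ and take the inner product with $v_n$:
$$\langle v_n-v_{n-1},v_n\rangle_G+\omega_n\langle\omega_ng_{n+1}-\omega_{n-1}g_n,\ u_{n+1}-u_n\rangle+\varepsilon_n\|v_n\|^2=0 .$$
Convexity gives
$$\langle g_n,u_{n+1}-u_n\rangle\le f_{n+1}-f_n\le\langle g_{n+1},u_{n+1}-u_n\rangle.$$
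With $\mu_n=\omega_n(\omega_n-\omega_{n-1})$, it follows that
$$\tfrac12\|v_n\|_G^2-\tfrac12\|v_{n-1}\|_G^2+\mu_n(f_{n+1}-f_n)+\varepsilon_n\|v_n\|^2\le0 .$$
Hence $E_n=\frac12\|v_n\|_G^2+\mu_{n+1}f_{n+1}$ satisfies
$$(1+\varepsilon_n)E_n\le E_{n-1}-\tfrac12\varepsilon_n\|v_n\|^2+\big(\varepsilon_n\mu_{n+1}+\mu_{n+1}-\mu_n\big)f_{n+1}.$$
We have $\mu_n=O(n\log^2n)$, and the coefficient of $f_{n+1}$ is $O(\log^2n)$. If $j_0$ is large enough, (4.5) therefore gives
$$(1+\varepsilon_n)E_n\le E_{n-1}+n^{-9/8}R^2 \tag{4.6}$$
for every $n$ in a quiet window.

Now fix a run of quiet windows. On its first window, $\sum\varepsilon_n\|v_n\|\le c_dR$ and $\sum\varepsilon_n\ge1/2$. So that window contains an index $n_0$ with $\|v_{n_0}\|\le c_dR$. By (4.5), $E_{n_0}\le c_dR^2$.

Put $\pi_n=\prod_{n_0<i\le n}(1+\varepsilon_i)$. Then $\pi_n=O(\log n)$, with an absolute implied constant. For $n>n_0$ in the run, (4.6) yields
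$$\pi_nE_n\le E_{n_0}+R^2\sum_{i>n_0}\pi_{i-1}\,i^{-9/8}\le c_dR^2 .$$
Since $\|v_n\|^2\le4E_n$, we conclude that
$$\|u_{n+1}-u_n\|=\varepsilon_n\|v_n\|\le c_dR\,\varepsilon_n\pi_n^{-1/2}\le3c_dR\,\big(\pi_{n-1}^{-1/2}-\pi_n^{-1/2}\big).$$
The right side telescopes to at most $3c_dR$. The steps with $n\le n_0$ lie in the first window and contribute at most $c_dR$. This completes the proof. ∎

**Remark 4.5.** Fix $d\ge11$, $\|A\|=1$ and $\gamma=1/2$. As $m\to\infty$, the worst value of $\ell^*/R$ has order at least $m^{\lfloor(d+1)/4\rfloor/2}\ge m^{3/2}$ for $\alpha_n=1/(n+1)$. For the parameters of Theorem 4.4, its order lies between $\sqrt m$ and $m$. We have not closed this last gap, nor found the exact base in Theorem 3.6(a) or the exact exponent in Theorem 3.6(b) for $d\ge4$. Theorem 4.4 concerns distance travelled and makes no claim about the number of iterations.
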